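# Inconsistency of the Maximum Likelihood Optimum: A Phase Transition at Temperature One

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoding from a language model can produce text that repeats itself and never ends. Welleck et al. (2020) proved this for a hand-built network and asked whether maximum likelihood training is responsible. We show that the failure occurs at the exact optimum of the likelihood, on corpora in which every document is finite. When documents differ in their $n$-gram statistics, the optimum has a phase transition at sampling temperature exactly one. Below one, decoding from any context fails to terminate with positive probability, and almost every non-terminating output ends in an exact loop. When documents are sampled at varying temperatures from a teacher network of arbitrary memory, sampling the optimum below temperature one terminates or eventually coincides with greedy decoding. For general mixtures of finite-window networks, we obtain a power law for the rate of collapse that does not depend on the architecture. We then characterize the temperature schedules that prevent collapse, and show that models close to the optimum inherit its non-termination up to polynomially large lengths.

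## 1 Introduction

Neural language models are trained by maximum likelihood, but they are usually decoded with a lowered temperature or a truncated vocabulary. The resulting text can fall into repetition (Holtzman et al., 2020) that reinforces itself (Xu et al., 2022). Its perplexity drifts as it grows (Basu et al., 2021), and experiments suggest a phase transition near temperature one (Nakaishi et al., 2024).

Welleck et al. (2020) called a decoding algorithm *inconsistent* if it can run forever on a model that gives probability zero to infinite sequences. They constructed a network on which every common incomplete decoder is inconsistent, and closed with the suspicion that maximum likelihood training, which ignores the decoder, is a cause. Later theory characterizes which models terminate (Du et al., 2023), builds termination into the architecture (Choi et al., 2023), and analyzes repetition in a fixed Markov chain (Fu et al., 2021) or the persistence of a loop that has already begun (Chen and Wang, 2026; Farid, 2026). We ask whether the problem would disappear with unlimited data and capacity.

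We begin by modeling a corpus as a mixture, in which each document has its own source. The optimum of the likelihood is then a Bayesian predictor that infers the source from the text so far. This is a standard account of in-context learning (Xie et al., 2022; Edelman et al., 2024). Such a predictor treats its own output as evidence, a danger noted by Ortega et al. (2021) in control problems.

Our main finding is that **sharpening compounds**. The decoder sharpens the model's prediction, the model infers a sharper source, and the decoder sharpens that in turn. We prove this for three ways in which documents may differ.

- If they differ in their $n$-gram statistics, the text almost surely freezes into a loop at every temperature below one, and becomes uniform noise at every temperature above one, unless it terminates first (Theorem 3.3).
- If they differ in the temperature of a shared teacher network, sampling at any temperature below one makes only finitely many non-greedy choices (Theorem 3.4).
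- If they differ in the weights of a finite-window network, sampling at inverse temperature $1+\varepsilon$ from a context of length $n$ multiplies the model's logits by about $(t/n)^{\varepsilon}$ by position $t$ (Theorem 3.5).

Temperature sampling excludes no token, so incomplete decoding is not needed for inconsistency. As a remedy, we give a sharp summability criterion on temperature schedules (Theorem 4.1). Finally, we show that no architecture can approach the optimal likelihood on the first kind of corpus without approaching the optimum's non-termination ratio (Theorem 5.1).

The closest mathematical antecedent is Rubin's theorem on superlinear urns (Davis, 1990). For independent Dirichlet priors, the loop statement of Theorem 3.3 follows by applying it to each state. Dependent priors and approximate learners are not exact urns. For these we combine martingales of reciprocal weights (see Limic and Tarrès, 2007) with an instability argument in the spirit of Pemantle (1990). Theorems 3.4 and 3.5 need different arguments.

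## 2 Background

Let $V$ be a finite vocabulary containing $\langle\text{eos}\rangle$, and let $V_0=V\setminus\{\langle\text{eos}\rangle\}$ have at least two elements. A *history* $y$ is a finite string over $V_0$. During decoding it consists of a context followed by the tokens generated so far.

### 2.1 Corpora and Their Optimal Models

**Definition 2.1 (Language model).** A language model $p$ assigns a positive distribution $p(\cdot\mid y)$ on $V$ to every history. We write $p(y)$ for the probability that a sequence begins with $y$. The model is *consistent* if it almost surely produces $\langle\text{eos}\rangle$.

**Definition 2.2 (Corpus).** A corpus consists of consistent models $P_\theta$, called *sources*, and a prior $\pi$. A document is generated by drawing $\theta\sim\pi$ and sampling from $P_\theta$.

**Definition 2.3 (Optimum).** The optimum of a corpus is the model $p^*(y)=\int P_\theta(y)\,d\pi(\theta)$. Equivalently,
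$$p^*(v\mid y)=\int P_\theta(v\mid y)\,d\pi(\theta\mid y).$$

The optimum is consistent, being a mixture of consistent models. The *excess loss* of another model $p$ is
$$\mathrm{KL}(p^*\,\|\,p)=\sum_y p^*(y)\,\mathrm{KL}\big(p^*(\cdot\mid y)\,\|\,p(\cdot\mid y)\big). \tag{1}$$
It vanishes only at $p=p^*$. Thus $p^*$ is the target of maximum likelihood training with unlimited data and capacity.

### 2.2 Decoding Algorithms

**Definition 2.4 (Temperature sampling).** At temperature $T=1/\beta$, the next token is drawn from
$$q(v\mid y)\propto p(v\mid y)^\beta .$$

For $\beta\ge1$, the map from $p(\cdot\mid y)$ to $q(\cdot\mid y)$ is Lipschitz, since its normalizer is at least $|V|^{1-\beta}$.

**Definition 2.5 (Truncation).** A truncation keeps a nonempty set of tokens, each at least as probable as every discarded token, and renormalizes. Greedy decoding, top-$k$ sampling and nucleus sampling are examples.

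**Definition 2.6 (Consistency of decoding; Welleck et al., 2020).** A decoder is consistent for a model and a context if it terminates with probability one.

It is useful to separate what is written from when the writing stops.

**Definition 2.7 (Unstopped text).** The unstopped text is the infinite sequence generated by temperature sampling with $\langle\text{eos}\rangle$ masked.

We recover the actual output by cutting the unstopped text at each step with probability $q(\langle\text{eos}\rangle\mid y)$. Hence an almost sure property of the unstopped text holds for almost every non-terminating output.

Throughout, $c$ and $C$ denote positive constants that may change from line to line.

## 3 Inconsistency of the Optimum

**Documents with different statistics.** Fix a window length $w$. The *state* $s(y)$ consists of the last $w$ tokens of $y$, or all of $y$ if it is shorter.

**Definition 3.1 (Markov corpus).** A Markov corpus has sources $P_\theta(v\mid y)=\theta_{s(y),v}$. Its prior has a density lying between two positive multiples of $\prod_{s,v}\theta_{s,v}^{\alpha_{s,v}-1}$, for some $\alpha_{s,v}>0$.

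The density need not be continuous, and the rows of $\theta$ may be dependent. By taking the $\alpha_{s,v}$ large, we can give the document length any fixed number of finite moments.

We use only one property of the optimum. Let $n_v$ be one plus the number of times that $v$ has followed the current state in $y$.

**Definition 3.2 (Counting model).** A model $p$ is a counting model if there is a constant $K$ such that, for all histories and all $u,v\in V$,
$$\left|\log\frac{p(u\mid y)}{p(v\mid y)}-\log\frac{n_u}{n_v}\right|\le\frac{K}{\sqrt{\min(n_u,n_v)}}. \tag{2}$$

Such a model follows the frequencies in its context up to the order of their sampling error. Within that error, it may depend on the whole history in any way.

**Lemma 3.1.** *The optimum of a Markov corpus is a counting model.*

**Lemma 3.2.** *Sample the unstopped text of a counting model from any context. Almost surely, the following holds at each state that is visited infinitely often.*

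1. *If $T<1$, only one token follows the state infinitely often.*
2. *If $T=1$, every ratio $n_u/n_v$ with $u,v\in V_0$ has a limit in $(0,\infty)$.*
3. *If $T>1$, every such ratio tends to $1$.*

Both lemmas are proved in Appendix A.

**Theorem 3.3 (Phase transition).** *Apply temperature sampling to a counting model, such as the optimum of a Markov corpus, from any context.*

1. *If $T<1$, decoding fails to terminate with probability at least $r>0$, where $r$ does not depend on the context. The unstopped text is almost surely eventually periodic.*
2. *If $T=1$, decoding is consistent. In the unstopped text, the next-token distribution at each state in $V_0^w$ almost surely has a strictly positive limit.*
3. *If $T>1$, decoding is consistent. In the unstopped text, the next-token distribution almost surely tends to the uniform distribution on $V_0$.*

*Proof.* Let $T<1$. By Lemma 3.2, after a finite time the next token is a fixed function of the state. There are finitely many states, so the text is eventually periodic.

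At the $j$-th visit to a state, some $v\in V_0$ has $n_v\ge j/|V|$, while $n_{\langle\text{eos}\rangle}=1$. By (2),
$$q(\langle\text{eos}\rangle\mid y)\le\lambda_j:=\min\left\{\frac{e^{\beta K}}{1+e^{\beta K}},\ \Big(\frac{e^K|V|}{j}\Big)^{\beta}\right\}. \tag{3}$$
The $\lambda_j$ are summable because $\beta>1$. If there are $S$ states, every unstopped text remains uncut with probability at least $r=\prod_j(1-\lambda_j)^S>0$.

Let $T\ge1$. At position $t$, (2) gives $p(\langle\text{eos}\rangle\mid y)\ge c/t$. Since $\beta\le1$,
$$q(\langle\text{eos}\rangle\mid y)\ge p(\langle\text{eos}\rangle\mid y)/|V|.$$
These probabilities have a divergent sum, so decoding terminates.

By Lemma 3.2, every token of $V_0$ follows every recurrent state infinitely often. Hence all states in $V_0^w$ are recurrent, and the error in (2) tends to zero for $u,v\in V_0$. This gives the stated limits. ∎

**Remark 3.1 (Incomplete decoding).** Suppose the context contains every $(w+1)$-gram sufficiently often. By (2), $\langle\text{eos}\rangle$ is then ranked last at all later steps, with probability below any prescribed threshold. Greedy decoding and nucleus sampling never terminate, and neither do top-$k$ sampling and beam search with $k<|V|$. The optimum therefore has the property that Welleck et al. built into their counterexample. Their remedy of always keeping $\langle\text{eos}\rangle$ does not restore consistency at $T<1$, because (3) still holds.

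**Documents with different temperatures.** The same feedback occurs without a Markov assumption. Consider a *teacher* whose logits $z_v(y)$ are arbitrary functions of the history, and write
$$\Delta_y(v)=\max_u z_u(y)-z_v(y).$$
We assume that the top token is unique and that all other gaps lie in a fixed interval $[\Delta_{\min},\Delta_{\max}]\subset(0,\infty)$. This holds for any network whose logits take finitely many values and never tie for first place.

**Definition 3.3 (Tempered corpus).** A tempered corpus has sources $P_\theta(v\mid y)\propto e^{-\theta\Delta_y(v)}$. Its prior has support $[\theta_0,\infty)$ with $\theta_0>0$. For some $A\ge1$, it satisfies $\pi([j,j+1])\ge e^{-j^A}$ for all large integers $j$.

A Gaussian restricted to $[\theta_0,\infty)$ qualifies, however small its variance.

**Theorem 3.4 (Sampling becomes greedy).** *Decode the optimum of a tempered corpus at any temperature $T<1$, with or without a subsequent truncation. From every context, almost surely only finitely many tokens differ from the teacher's greedy choice. The decoder is consistent for every context if and only if greedy decoding of the teacher terminates from every context.*

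*Proof sketch.* If the posterior concentrates on $\theta\ge\ell$, the decoded text is at least as sharp as that of $P_{\beta\ell}$. The posterior then moves up to $\beta\ell$, and by iteration it escapes to infinity. A comparison between the model's total loss and its number of non-greedy tokens shows that this number is finite. The full proof is in Appendix B. ∎

**Documents with different networks.** We next allow all the weights of a network to vary, and measure how fast the text cools. For this result the vocabulary is $V_0$. Documents are endless and begin with a fixed string of $w$ tokens, which we do not count.

A network with window $w$ defines a table $\phi$ of logits, with one row $\phi(s)$ for each $s\in V_0^w$. We normalize each row to sum to zero and write $\sigma$ for the softmax. The corresponding source predicts $\sigma(\phi(s))$ in state $s$.

**Definition 3.4 (Conical prior).** A prior on tables is conical if its support $\Theta$ satisfies $r\Theta=\Theta$ for every $r>0$.

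Gaussian weights give a conical prior for any continuous architecture with a linear output layer. We do not require $\Theta$ to be smooth, convex or full-dimensional.

**Theorem 3.5 (Cooling law).** *Let $\pi$ be conical, $\phi_0\in\Theta$ and $\Lambda>1$. There are $C,\varepsilon_0>0$, depending only on $\phi_0$, $\Lambda$, $w$ and $|V_0|$, with the following property. Fix $0<\varepsilon\le\varepsilon_0$. Draw a context of length $n$ from the source $\phi_0$, and continue it by sampling $p^*$ with $\beta=1+\varepsilon$. With probability tending to one as $n\to\infty$,*
$$\Big\|\,p^*(\cdot\mid y_{\le t})-\sigma\big((t/n)^{\varepsilon}\,\phi_0(s(y_{\le t}))\big)\Big\|\le C\varepsilon
\qquad\text{for all } n\le t\le\Lambda^{1/\varepsilon}n.$$

*Proof sketch.* The decoder pushes the empirical logits in the radial direction. Since $\Theta$ is a cone, the posterior can follow this motion, with a lag of only $O(\varepsilon^2)$. The empirical logits $\psi$ therefore obey $d\psi/d\log t=\varepsilon\psi+O(\varepsilon^2)$. The full proof is in Appendix C. ∎

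Since $\Lambda$ is arbitrary, a temperature slightly below one multiplies the logits by as large a factor as we like, given enough time.

## 4 Fixing the Inconsistency

We consider two remedies. The first changes the decoder, and the second changes the training objective.

### 4.1 Temperature Schedules

The cooling law suggests that using $\beta=1+\varepsilon$ at position $t$ leaves a permanent change of relative size $\varepsilon/t$. The sum of these changes determines whether the text collapses.

**Theorem 4.1.** *Sample a counting model from any context, with inverse temperature $\beta_t=1+\varepsilon_t$ at position $t$, where $\varepsilon_t\ge0$ is non-increasing.*

1. *If $\sum_t\varepsilon_t/t<\infty$, decoding is consistent. In the unstopped text, the next-token distribution at each state in $V_0^w$ almost surely has a strictly positive limit.*
2. *If $\sum_t\varepsilon_t/t=\infty$, the entropies $H_t$ of the next-token distributions in the unstopped text almost surely satisfy $\liminf_t \frac1t\sum_{i\le t}H_i=0$.*

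The proof is in Appendix D. For example, $\varepsilon_t=1/\log^2(t+1)$ is safe, whereas $\varepsilon_t=1/\log(t+1)$ causes collapse even though the temperature tends to one.

### 4.2 Sequence-Level Learning

Welleck et al. suggested using the decoder during training. At the population level, this removes the problem for a simple reason. Let $q$ be the law of a decoded document. Infinite sequences have probability zero under $p^*$, so $\mathrm{KL}(q\,\|\,p^*)<\infty$ implies consistency.

For temperature sampling, this objective attains zero at $p(v\mid y)\propto p^*(v\mid y)^T$. On a Markov corpus with $T<1$, the sequence-level optimum therefore reproduces the data exactly, while the maximum likelihood optimum is inconsistent under the same decoder.

## 5 Models Near the Optimum

A trained network is not the exact optimum. If its logits are bounded, temperature sampling even terminates almost surely. Experiments, however, measure the *non-termination ratio* $r_L$, the probability that no $\langle\text{eos}\rangle$ appears within $L$ decoding steps. A good likelihood forces this ratio to be large.

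**Theorem 5.1.** *Fix a Markov corpus, a temperature $T<1$, a distribution of contexts and $\delta>0$. Let $r_\infty>0$ be the non-termination probability of the optimum. There are $c,\eta_0>0$ such that every model with excess loss at most $\eta\le\eta_0$ satisfies*
$$r_L\ge r_\infty-\delta\qquad\text{for all }L\le\eta^{-c}.$$

*Proof.* By Lemma 3.2, almost every non-terminating output of the optimum eventually follows a cycle of states with one successor each. There are countably many such outputs. Choose finitely many pairs of a context and such an output, with total probability at least $r_\infty-\delta/2$.

Along each chosen sequence, the counts on the cycle grow linearly and all other counts stay bounded. By (2), $p^*$ gives the next token of the sequence probability $1-O(1/t)$. Hence, for some constant $B$, every history met in the first $L$ steps has $p^*(y)\ge L^{-B}/C$.

By (1) and Pinsker's inequality, the two models' predictions at these histories differ by $O(\sqrt{\eta L^B})$. Tempering is Lipschitz, so their probabilities of decoding the chosen prefixes differ by $O(L\sqrt{\eta L^B})$ in total. With $c=1/(B+3)$, this is less than $\delta/2$ for small $\eta$. ∎

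The theorem makes no assumption on the architecture. A self-terminating model can guarantee that decoding ends, but the lengths it reaches must diverge as its excess loss tends to zero.

## 6 Future Directions

We proved almost sure collapse at every $T<1$ for two classes of corpora. For general mixtures of finite-window networks, we proved only the cooling law near $T=1$. It remains open which mixtures freeze almost surely, and priors over Markov chains of unbounded order are a natural next case.

We report no experiments, and we do not claim that this mechanism accounts for all repetition in deployed models. The exponent in Theorem 3.5 and the criterion in Theorem 4.1 are predictions that could be tested on them.

## 7 Conclusion

We studied decoding at the exact optimum of maximum likelihood. On the heterogeneous corpora considered here, the optimum learns in context, and so it also learns the distortion introduced by its decoder. The distortion compounds, which produces non-termination, exact loops and a critical temperature equal to one. More data and capacity do not remove the effect. It can be removed by returning the temperature to one quickly enough, or by including the decoder in the objective.

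## A Proofs of the Lemmas in Section 3

We use two results of Lévy (see Williams, 1991). His *zero-one law* states that $\Pr(E\mid\mathcal F_t)\to\mathbf 1_E$ almost surely for $E\in\mathcal F_\infty$. His *Borel–Cantelli lemma* concerns a sequence of adapted events. Almost surely, finitely many of them occur if their conditional probabilities have a finite sum. Otherwise, the number that have occurred is asymptotic to the partial sum.

### A.1 Proof of Lemma 3.1

Let $s=s(y)$ and $a_v=n_v-1+\alpha_{s,v}$. The likelihood factors over rows. Hence the posterior density of row $s$ is within a fixed factor $\kappa$ of the Dirichlet density with parameters $(a_v)$.

Under that Dirichlet law, $\theta_{s,v}$ has mean $x_v=a_v/\sum_u a_u$ and variance at most $x_v^2/a_v$. Therefore
$$p^*(v\mid y)\ge x_v/\kappa,\qquad |p^*(v\mid y)-x_v|\le\kappa x_v/\sqrt{a_v}.$$
It follows that $|\log(p^*(v\mid y)/x_v)|\le\kappa^2/\sqrt{a_v}$. Since $a_v\ge cn_v$ and $|\log(a_v/n_v)|\le C/n_v$, we obtain (2). ∎

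### A.2 Two Competing Tokens

Consider the unstopped text of a counting model, with any bounded sequence of inverse temperatures $\beta_t>0$. Fix a state $s$ and distinct tokens $u,v\in V_0$.

Let $\mathcal F_t$ be the information available before step $t$. Let $a_t$ and $b_t$ be one plus the numbers of times that $u$ and $v$ have followed $s$ by then. Put
$$m_t=\min(a_t,b_t),\qquad D_t=\log(a_t/b_t),\qquad I=\{m_t\to\infty\}.$$

Let $P_t$ and $Q_t$ be the conditional probabilities that step $t$ increments $a$ and $b$. Both vanish away from $s$. At $s$, we assign the error in (2) to the smaller count and write
$$\log(P_t/Q_t)=\beta_tD_t+\zeta_t-\zeta'_t,\qquad |\zeta_t|\le Ca_t^{-1/2},\quad|\zeta'_t|\le Cb_t^{-1/2}.$$
Away from $s$, set $\zeta_t=\zeta'_t=0$.

For $\gamma\ge1$, let $X^\gamma$ increase by $a_t^{-\gamma}e^{-\zeta_t}$ when $a$ is incremented, and decrease by $b_t^{-\gamma}e^{-\zeta'_t}$ when $b$ is incremented. Its conditional mean increment is
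$$\delta_t^\gamma=\frac{Q_te^{-\zeta'_t}}{b_t^{\gamma}}\big(e^{(\beta_t-\gamma)D_t}-1\big)=\frac{P_te^{-\zeta_t}}{a_t^{\gamma}}\big(1-e^{-(\beta_t-\gamma)D_t}\big). \tag{4}$$

Each count passes each integer at most once. Thus the squared increments of $X^\gamma$ from time $t$ onward sum to at most $Cm_t^{1-2\gamma}$. The martingale $M_t^\gamma=X_t^\gamma-\sum_{i<t}\delta_i^\gamma$ therefore converges, and Doob's inequality gives
$$\mathbb E\Big[\sup_{r\ge t}|M^\gamma_r-M^\gamma_t|^2\,\Big|\,\mathcal F_t\Big]\le Cm_t^{1-2\gamma}. \tag{5}$$

When a count moves from $j$ to $j+1$, the increments of $D$ and $X^1$ differ by $O(j^{-3/2})$. Writing $\delta_t=\delta_t^1$, we conclude that
$$D_t=Y_t+\sum_{i<t}\delta_i, \tag{6}$$
where $Y_t$ converges almost surely. Moreover, there is a constant $H$ such that
$$\Pr\Big(\sup_{r\ge t}|Y_r-Y_t|\le Hm_t^{-1/2}\,\Big|\,\mathcal F_t\Big)\ge\tfrac12. \tag{7}$$

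**Lemma A.1 (Ties are unstable).** *Suppose $\beta_t\ge1$ for all $t$. Almost surely on $I$, $D_t$ has a nonzero limit in $[-\infty,\infty]$. If the limit is finite, then $\sum_t|\delta_t|<\infty$.*

*Proof.* Call the region $|D_t|\le2Hm_t^{-1/2}$ the *band*. We first show that, on $I$, the process is outside the band infinitely often.

Inside the band, $|a_t-b_t|\le C\sqrt{m_t}$, and $|\log(P_t/Q_t)|\le C/\sqrt{m_t}$ at visits to $s$. Start in the band with $m=m_t$ large. Record the next $m$ increments as signs, $+1$ for $a$ and $-1$ for $b$. If the band is left or the increments run out, complete the list with fair coins.

Given the earlier signs, each sign has mean $O(m^{-1/2})$. The density of the uniform law on $\{\pm1\}^m$ with respect to the law of the list therefore has second moment at most $(1-C/m)^{-m}=O(1)$. By the central limit theorem and Cauchy–Schwarz, for any fixed $C'$ the signs sum to more than $C'\sqrt m$ with probability at least some $c>0$.

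For large $C'$, such a sum is impossible if $I$ occurs and the band is never left. Let $E_r$ be the event that $I$ occurs and the process stays in the band after time $r$. We have shown that $\Pr(E_r\mid\mathcal F_t)\le1-c$ whenever $t\ge r$ and $m_t$ is large. The zero-one law gives $\Pr(E_r)=0$.

Now suppose the process is outside the band at time $t$. By (4), $\delta_rD_r\ge0$ for all $r$. On the event in (7), induction using (6) shows that $D_r$ keeps its sign and that $|D_r|\ge Hm_t^{-1/2}$ for all $r\ge t$.

On $I$, the conditional probability of $\liminf_r|D_r|>0$ is thus at least $1/2$ infinitely often. By the zero-one law, this event occurs. The sum in (6) is then eventually monotone, which proves both claims. ∎

**Lemma A.2.** *Suppose $\beta_t=1+\varepsilon_t$, where $\varepsilon_t\ge0$ is non-increasing and $\sum_t\varepsilon_t/t<\infty$. Then $D_t$ almost surely has a finite limit.*

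*Proof.* Use the second expression in (4) when $D_t\ge0$, and the first otherwise. This gives
$$|\delta_t|\le g_t|D_t|,\qquad g_t=C\varepsilon_t\big(P_t/a_t+Q_t/b_t\big).$$
Since $a_t,b_t\le t$ and $\varepsilon_t$ is non-increasing,
$$\mathbb E\sum_t g_t\le2C\sum_j\varepsilon_j/j<\infty.$$
By (6) and the discrete Gronwall inequality, $D_t$ is almost surely bounded. Hence $\sum_t|\delta_t|<\infty$, and $D_t$ converges. ∎

### A.3 Proof of Lemma 3.2

*The case $\beta>1$.* By (4), $X^\beta$ is a martingale. On $I$, both counts pass through all larger integers, so
$$X^\beta_\infty-X^\beta_t=\frac{a_t^{1-\beta}-b_t^{1-\beta}}{\beta-1}+O\big(m_t^{1/2-\beta}\big).$$
If $|D_t|\ge\eta>0$ and $m_t$ is large, the right side has absolute value at least $c_\eta m_t^{1-\beta}$. By (5) and Chebyshev's inequality, $\Pr(I\mid\mathcal F_t)\le C_\eta/m_t$ at such times.

Lemma A.1 now gives $\Pr(I\mid\mathcal F_t)\to0$ almost surely on $I$. The zero-one law forces $\Pr(I)=0$. A union over states and pairs of tokens proves the claim.

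*The case $\beta=1$.* Apply Lemma A.2 with $\varepsilon_t=0$.

*The case $\beta<1$.* Work on the event $a_t\to\infty$, which holds for some choice of $u$. Now $\delta_tD_t\le0$. While $D_t$ keeps one sign, (6) shows that $|D_t|$ can grow only through $Y_t$. The increments of $D_t$ are at most $\log2$ in size, so $D_t$ is bounded. Consequently $b_t\to\infty$, and the increments of $D_t$ tend to zero.

If $D_t$ vanishes or changes sign infinitely often, the convergence of $Y_t$ gives $D_t\to0$.

Otherwise, the sum in (6) is bounded and eventually monotone. Then $D_t$ converges and $\sum_t|\delta_t|<\infty$. A nonzero limit would imply $|\delta_t|\ge cQ_t/b_t$ for large $t$. But $\sum_tQ_t/b_t$ diverges, because it differs by an $L^2$-bounded martingale from the harmonic sum over the increments of $b$. The limit is therefore zero. ∎

## B Proof of Theorem 3.4

We work on the event of non-termination. Let $\pi_t$ be the posterior after $t$ tokens, and let $\Delta_i$ be the vector of gaps at position $i$. Write
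$$P_\theta(y_{\le t})=e^{-\theta\Gamma_t-G_t(\theta)},\qquad\Gamma_t=\sum_{i\le t}\Delta_i(y_i),\qquad G_t(\theta)=\sum_{i\le t}\log\sum_ve^{-\theta\Delta_i(v)}.$$

Let $\bar\Delta_i(\theta)$ be the mean gap under $P_\theta$ at position $i$. Its derivative in $\theta$ is minus the variance of the gap. On any bounded interval, this derivative is at most $-c$, uniformly in $i$.

Let $\rho_t$ and $d_t$ be the probabilities that token $t+1$ is non-greedy under the model and under the decoder, respectively. The greedy token has model probability at least $1/|V|$, so
$$d_t\le C\rho_t^\beta. \tag{8}$$

**Step 1: the posterior escapes to infinity.** Suppose $\pi_t(\theta<\ell)\to0$ almost surely. This holds for $\ell=\theta_0$.

The model's prediction is then within $o(1)$ of a mixture $\tilde p$ of sources with $\theta\ge\ell$. The ratio $\tilde p(v)/P_\ell(v)$ is non-increasing in the gap of $v$, and hence so is $\tilde p(v)^\beta/P_{\beta\ell}(v)$. The tempered version of $\tilde p$ therefore has mean gap at most $\bar\Delta_{t+1}(\beta\ell)$.

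Tempering is Lipschitz. Truncation can only lower the mean gap, because $p^*$ ranks tokens by their gaps. The strong law for bounded martingale differences gives
$$\Gamma_t\le\sum_{i\le t}\bar\Delta_i(\beta\ell)+o(t).$$

Fix $\theta_0<\ell'<\ell''<\beta\ell$. For large $t$, uniformly over $\theta\le\ell''$,
$$\frac{d}{d\theta}\log P_\theta(y_{\le t})=\sum_{i\le t}\bar\Delta_i(\theta)-\Gamma_t\ge ct.$$
The interval $[(\ell'+\ell'')/2,\ell'']$ has positive prior mass, so $\pi_t(\theta<\ell')\to0$. Iterating shows that $\pi_t(\theta<\ell)\to0$ for every $\ell$. In particular, $\rho_t\to0$.

**Step 2: a bound valid for every history.** Let $L_t=-\log p^*(y_{\le t})$, and let $N_t$ be one plus the number of non-greedy tokens so far. We claim that
$$L_t\le CN_t\big(\log(2/\rho_t)\big)^A. \tag{9}$$

Put $j=\Delta_{\min}^{-1}\log(2|V|/\rho_t)$. A source with $\theta>j$ makes a non-greedy choice with probability at most $\rho_t/2$. Thus $\pi_t(\theta\le j)\ge\rho_t/2$. Since $G_t$ is decreasing, we also have $\pi_t(\theta\le j)\le e^{L_t-G_t(j)}$. Hence
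$$G_t(j)\le L_t+\log(2/\rho_t).$$

Choose $h$ such that $\log(1+e^{-h\Delta_{\min}}x)\le\frac12\log(1+x)$ for $0\le x\le|V|$. Then $G_t(j+h)\le G_t(j)/2$. Take an integer $J\ge j+h$ to which the prior bound applies, with $J\le C\log(2/\rho_t)$. Integrating the likelihood over $[J,J+1]$ gives
$$L_t\le J^A+(J+1)\Delta_{\max}N_t+\tfrac12\big(L_t+\log(2/\rho_t)\big).$$
This proves (9).

**Step 3: finitely many deviations.** Let $E_t=\sum_{0\le i<t}\rho_i$. A greedy token adds at least $\rho_t$ to the loss $L_t$, and any other token adds at least $\log2$. Hence $L_t\ge E_t/2$.

By (9), $\rho_t\le2\exp\big(-c(E_t/N_t)^{1/A}\big)$. Together with (8), this gives
$$d_t\le C\rho_t\,(N_t/E_t)^2. \tag{10}$$

Let $F_t=1+\sum_{i<t}d_i$, summing over decoding steps, and suppose $F_t\to\infty$. By (8) and Step 1, $E_t\to\infty$ and $F_t=o(E_t)$. Lévy's Borel–Cantelli lemma gives $N_t\sim F_t$. For large $t$, (10) then implies
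$$\frac1{F_t}-\frac1{F_{t+1}}\le\frac{d_t}{F_t^2}\le C\Big(\frac1{E_t}-\frac1{E_{t+1}}\Big).$$
Summing from $t$ to infinity gives $E_t\le CF_t$, a contradiction. Thus $\sum_td_t<\infty$, and only finitely many tokens are non-greedy.

**Step 4: consistency.** If the teacher's greedy decoding terminates from every history, Step 3 shows that non-termination has probability zero.

Conversely, suppose it does not terminate from some context. Along the greedy continuation, $N_t$ is constant, so (10) gives
$$\sum_td_t\le C+C\sum_{t\ge1}\rho_t/E_t^2<\infty.$$
Since each $d_t<1$, the decoder follows this continuation with probability $\prod_t(1-d_t)>0$. ∎

## C Proof of Theorem 3.5

The proof uses Laplace's method for a misspecified posterior (Berk, 1966) and averaging by the Poisson equation (Benveniste et al., 1990). We give the required forms of both.

Let $s_t=s(y_{\le t})$. Let $\psi_t$ be the table of logarithms of the transition counts, with centered rows, and let $f_t$ be the empirical distribution of states. Write $\Pi_t$ for the transition matrix on states defined by $\psi_t$, and $\nu_t$ for its stationary distribution. By the ergodic theorem, $\psi_n\to\phi_0$ in probability.

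Let $\tau$ be the first time $t\ge n$ at which $\|\psi_t\|>\Lambda\|\phi_0\|+1$, capped at $\lfloor\Lambda^{1/\varepsilon}n\rfloor$. All estimates below concern $n\le t\le\tau$. Constants in $O(\cdot)$ do not depend on $n$, $\varepsilon$ or $\pi$. Terms written $o(1)$ tend to zero in probability as $n\to\infty$, uniformly in $t$, with $\varepsilon$ and $\pi$ fixed.

The numbers of entries to and exits from a state differ by at most one. The chains $\Pi_t$ range over a compact set of irreducible chains, so $f_t=\nu_t+O(1/t)$. Consequently all transition counts are at least $ct$, and $\psi_{t+1}-\psi_t=O(1/t)$.

**Step 1: the posterior.** The posterior is proportional to $e^{-tJ_t(\phi)}\,d\pi(\phi)$, where
$$J_t(\phi)=\sum_sf_t(s)\,\mathrm{KL}\big(\sigma\psi_t(s)\,\|\,\sigma\phi(s)\big).$$
Let $R_t=\min_\Theta J_t\le J_t(\phi_0)=O(1)$. The sets $\{J_t\le R_t+1\}$ lie in a fixed ball. On that ball, $J_t$ has bounded derivatives and $J_t(\phi)\ge c\|\phi-\psi_t\|^2$.

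Balls of any fixed radius centered on a compact part of $\Theta$ have prior mass bounded below. It follows that
$$W_t:=-\log\int e^{-tJ_t}\,d\pi=t\,(R_t+o(1)),$$
and that the posterior gives mass $1-o(1)$ to tables with $J_t(\phi)\le R_t+o(1)$.

Such a table satisfies $\|\phi-\psi_t\|^2\le CR_t+o(1)$. Because $\Theta$ is a cone, the function $r\mapsto J_t(r\phi)$ is within $o(1)$ of its infimum at $r=1$. Its second derivative is bounded, so its first derivative there satisfies
$$\sum_sf_t(s)\,\big\langle\sigma\phi(s)-\sigma\psi_t(s),\,\phi(s)\big\rangle=o(1). \tag{11}$$

Let $m_t(s)$ be the posterior mean of $\sigma\phi(s)$, so that the model's prediction is $m_t(s_t)$. Define
$$e_t=m_t-\sigma\psi_t,\qquad g_t(s)=\langle e_t(s),\psi_t(s)\rangle,\qquad d=\max_{n\le t\le\tau}\sqrt{R_t}.$$
Up to errors $o(1)$,
$$e_t=O(d),\qquad \nu_tg_t=O(d^2),\qquad g_{t+1}-g_t=O(d^2). \tag{12}$$
For the second estimate, replace the last $\phi(s)$ in (11) by $\psi_t(s)$ and average over the posterior. For the third, Bayes' rule expresses $m_{t+1}-m_t$ as a posterior covariance divided by a token probability that is bounded below.

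**Step 2: averaging over states.** Let $h_t$ be uniformly bounded, adapted functions of the state, with $\|h_t\|\le a+o(1)$ and $\|h_{t+1}-h_t\|\le b+o(1)$. For weights $\omega_i=n^{-1}(n/i)^\gamma$ with $0\le\gamma\le2$, we claim that
$$\sum_{i=n}^{t-1}\omega_i\big(h_i(s_i)-\nu_ih_i\big)=O\big(b+a(d+\varepsilon)\big)\sum_{i=n}^{t-1}\omega_i+o(1). \tag{13}$$

Solve $u_i-\Pi_iu_i=h_i-\nu_ih_i$ with $\nu_iu_i=0$. The solution is linear in $h_i$ and smooth in $\psi_i$. Thus $u_i=O(a)+o(1)$ and $u_{i+1}-u_i=O(b)+o(1)$.

The decoder's transition probabilities differ from those of $\Pi_i$ by $O(d+\varepsilon)+o(1)$. Therefore $h_i(s_i)-\nu_ih_i$ is the sum of $u_i(s_i)-u_{i+1}(s_{i+1})$, a bounded martingale difference, and an error $O(b+a(d+\varepsilon))+o(1)$.

After weighting, the first terms sum to $O(1/n)$ by summation by parts. The martingale terms sum to $o(1)$ by Doob's inequality. This proves (13). The error bounds are pathwise, so $a$, $b$ and $d$ may be random.

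**Step 3: the posterior keeps up.** Write $x=\sigma\psi_t(s_t)$ and $m=m_t(s_t)$, and let $q$ be the decoder's next-token distribution.

The quantity $W_t$ is the maximal log-likelihood over all tables, minus $\log p^*(y_{\le t})$. On emitting $v$, it therefore changes by $\log(x_v/m_v)+O(1/t)$. Also,
$$q_v-m_v=\varepsilon m_v\big(\log m_v-\langle m,\log m\rangle\big)+O(\varepsilon^2). \tag{14}$$
Since $\sum_vm_v\log(x_v/m_v)\le0$ and the entries of $m-x$ sum to zero, a Taylor expansion gives
$$\sum_vq_v\log\frac{x_v}{m_v}\le\sum_v(q_v-m_v)\log\frac{x_v}{m_v}=-\varepsilon g_t(s_t)+O(\varepsilon d^2+\varepsilon^2d)+o(1).$$

Sum over time, using (12) and (13) with $h=g$ and $\gamma=0$. The martingale part of $W$ is $o(n)$. So is $W_n$, because $R_n\le J_n(\phi_0)=o(1)$. Dividing by $t$ and maximizing over $t$, we obtain
$$d^2\le C(\varepsilon d^2+\varepsilon^2d)+o(1).$$
For small $\varepsilon$, this gives $d=O(\varepsilon^2)+o(1)$.

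**Step 4: radial motion.** At a visit to $s$, the mean increment of $\psi_t(s)$ is the centered version of the vector $(q_v/x_v)_v$, divided by $tf_t(s)$, up to $O(t^{-2})$. By (14) and Step 3, that centered vector is $\varepsilon\psi_t(s)+O(\varepsilon^2)+o(1)$.

Put $\chi_t=(n/t)^\varepsilon\psi_t$. The mean increment of $\chi_t(s)$ is then
$$\frac{(n/t)^\varepsilon}{t}\left[\varepsilon\psi_t(s)\Big(\frac{\mathbf 1\{s_t=s\}}{f_t(s)}-1\Big)+O(\varepsilon^2)+o(1)\right].$$

Apply (13) to each coordinate of $h_t(s')=\psi_t(s)\mathbf 1\{s'=s\}/f_t(s)$, with $a=O(1)$, $b=0$ and $\gamma=1+\varepsilon$. Here $\nu_th_t=\psi_t(s)+o(1)$, and the weights sum to at most $1/\varepsilon+o(1)$. The mean increments of $\chi_t$ therefore sum to $O(\varepsilon)+o(1)$. Its martingale part has variance $O(1/n)$. Since $(t/n)^\varepsilon\le\Lambda$,
$$\psi_t=(t/n)^\varepsilon\phi_0+O(\varepsilon)+o(1).$$

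For small $\varepsilon$, this shows that $\tau$ equals its cap with probability tending to one. Finally, Step 3 gives $m_t=\sigma\psi_t+O(\varepsilon^2)+o(1)$, which proves the theorem. ∎

## D Proof of Theorem 4.1

*The convergent case.* By monotonicity, $\varepsilon_t\log t\le\sum_{j\le t}\varepsilon_j/j=O(1)$. Since $\beta_t\ge1$, the normalizer of $q$ is at most one. Thus (2) gives
$$q(\langle\text{eos}\rangle\mid y)\ge(c/t)^{1+\varepsilon_t}\ge c'/t,$$
and decoding terminates almost surely.

In the unstopped text, Lemma A.2 shows that all count ratios at a recurrent state have limits in $(0,\infty)$. Every token of $V_0$ therefore follows that state infinitely often, and every state in $V_0^w$ is recurrent. The claim follows from (2) and $\beta_t\to1$.

*The divergent case.* Consider a recurrent state. By Lemma A.1, the ratio of any two of its unbounded counts converges in $[0,\infty]$, to a limit other than $1$. There are two possibilities.

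If one count dominates all the others, (2) shows that $H_t\to0$ along the visits to this state.

Otherwise, two tokens both have positive limiting frequency at the state. For this pair, $D_t$ has a finite nonzero limit, and $Q_t$ is bounded below at visits. Since $b_t\le t$, (4) gives $|\delta_t|\ge c\,\varepsilon_t/t$ at all late visits. By Lemma A.1, the sum of $\varepsilon_t/t$ over these visits is finite.

Let $\mathcal T$ be the set of times spent at states of the second kind. We have shown that $\sum_{t\in\mathcal T}\varepsilon_t/t<\infty$. If $\mathcal T$ had positive lower density, its $j$-th element would be at most $Cj$. The sum would then diverge, because $\varepsilon_t/t$ is non-increasing and not summable.

Hence $\mathcal T$ has lower density zero. Since $H_t$ is bounded and tends to zero outside $\mathcal T$, its averages have lower limit zero. ∎
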